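# THE EXACT VARIATION EXPONENT OF VISCOSITY ITERATIONS FOR SPLIT VARIATIONAL INCLUSIONS WITH HIERARCHICAL VARIATIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an iterative method has to oscillate while solving a variational inequality over a split variational inclusion and countably many fixed point constraints in Hilbert spaces. The operator is $\mu F-\delta f$, where $F$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian, $f$ is nonexpansive, and $\mu,\delta>0$ satisfy the usual smallness conditions. Put
$$q=\frac{\pi}{\arcsin(\eta/\kappa)-\arcsin(\delta/(\mu\kappa))}.$$
With constant relaxation parameters and steps $an^{-s}$, $0<s<1$, the viscosity implicit algorithm of Ceng, Coroian, Qin and Yao has finite $q$-variation, uniformly in the constraints. In infinite dimension, no convergent method that depends continuously on the data admits a smaller exponent. We also treat viscosity $W$-mappings of stationary random nonexpansive mappings. Assuming a stationary orbit with square integrable displacement, we prove a pointwise $r$-variation inequality for every $r$ above the corresponding sharp threshold.

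**Key Words and Phrases**: Split variational inclusion, hierarchical variational inequality, $W$-mapping, variation, fluctuation bound, fractional derivative.

**2020 Mathematics Subject Classification**: 47H09, 47J20, 47J25, 37A30.

## 1. Introduction

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces, and $\mathrm{Fix}(S)$ is the fixed point set of a mapping $S$. If $\Omega\subset H_1$ is nonempty, closed and convex, and $G$ is strongly monotone and Lipschitzian, then exactly one $z\in\Omega$ satisfies
$$\langle Gz,x-z\rangle\ge0,\quad\forall x\in\Omega.\tag{1.1}$$
This variational inequality is called hierarchical when $\Omega$ is itself a solution set. Here
$$\Omega=\Gamma\cap\bigcap_{i=1}^\infty\mathrm{Fix}(S_i),\qquad\Gamma=\{x\in H_1:0\in B_1x,\ 0\in B_2(Ax)\},\tag{1.2}$$
where the $S_i:H_1\to H_1$ are nonexpansive, $A:H_1\to H_2$ is bounded and linear, and $B_1,B_2$ are maximal monotone. The split variational inclusion defining $\Gamma$ was studied by Moudafi [19] and by Byrne, Censor, Gibali and Reich [4].

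Ceng, Coroian, Qin and Yao [5] combined viscosity approximation [18] with hybrid steepest descent [24]. They took $G=\mu F-\delta f$, with $F$ $\eta$-strongly monotone and $\kappa$-Lipschitzian, $f$ nonexpansive, and
$$0<\eta\le\kappa,\qquad0<\mu<2\eta/\kappa^2,\qquad0<\delta<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.\tag{1.3}$$
Under conditions on the parameters, they proved that the iteration
$$\begin{cases}u_n=\gamma_nx_n+(1-\gamma_n)W_nu_n,\\ y_n=J_\lambda^{B_1}\big(u_n+\gamma A^*(J_\lambda^{B_2}-I)Au_n\big),\\ x_{n+1}=\alpha_n\delta f(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_n\mu F]W_ny_n\end{cases}\tag{1.4}$$
converges strongly to $z$. Here $J_\lambda^B=(I+\lambda B)^{-1}$, and $W_n$ is the $W$-mapping recalled in Section 2.

This leaves open how the iterates settle down. No rate of convergence holds for all constraints, because a constraint with a very small $A$ goes unnoticed for an arbitrarily long time. Rates therefore need extra hypotheses, such as the error bounds used by Sulaver [22]. Without them, the known estimates are rates of metastability; see Kohlenbach [12], Körnlein [15], Kohlenbach and Pinto [13], and Dumitru and Leuştean [7]. Such estimates are in general weaker than a bound on the number of fluctuations [14].

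Fluctuations are controlled by the $r$-variation
$$\mathrm{Var}_r(x)=\sup_{N,\ n_0<\dots<n_N}\Big(\sum_{k=1}^N\|x_{n_k}-x_{n_{k-1}}\|^r\Big)^{1/r}.$$
For Browder's path with a constant anchor, an elementary orthogonality argument gives the exponent $2$; see [12]. The number $2$ is also the threshold in the pointwise inequalities of Lépingle [16], Bourgain [2], and Jones, Kaufman, Rosenblatt and Wierdl [11]. Orthogonality is lost when $G$ is not a gradient. The closest published substitute that we know is due to Feischl [9]. For linear inf-sup stable Galerkin problems, he showed that the sum of $N$ squared increments is $O(N^{1-\epsilon})$ for some $\epsilon>0$.

In this paper we show that the exponent of the hierarchical problem is
$$q=\frac\pi\theta,\qquad\theta=\arcsin\frac\eta\kappa-\arcsin\frac\delta{\mu\kappa}.\tag{1.5}$$
Theorem 3.1 bounds $\mathrm{Var}_q$ for (1.4), uniformly in the constraints, when $\beta_n,\gamma_n$ are constant and $\alpha_n=an^{-s}$ with $0<s<1$. Theorem 3.2 shows that in infinite dimension no continuous convergent method does better, even for linear data. Theorem 3.3 is a pointwise inequality for viscosity $W$-mappings of stationary random constraints, under a square integrability condition. For $G=I-g$ with $g$ a $\rho$-contraction, (1.5) reads $q=\pi/\arccos\rho$. For example, $\rho=1/2$ gives $q=3$.

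## 2. Preliminaries

For $r\ge1$, $\mathrm{Var}_r$ is a seminorm on families indexed by an ordered set. It is subadditive over consecutive index intervals that share endpoints. If $\mathrm{osc}(x)$ is the diameter of the family, then
$$\mathrm{Var}_r(x)^r\le\mathrm{osc}(x)^{r-1}\,\mathrm{Var}_1(x).\tag{2.1}$$
A mapping is averaged if it equals $(1-t)I+tS$ with $0<t<1$ and $S$ nonexpansive. For finitely many averaged mappings with a common fixed point, the fixed points of their composition are exactly their common fixed points [1].

**Lemma 2.1.** (see [24]) *Under (1.3), $I-t\mu F$ is $(1-t\tau)$-Lipschitzian for $0<t\le1$.*

Let $0<\zeta_i\le l<1$. The $W$-mappings are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\zeta_kS_kU_{n,k+1}+(1-\zeta_k)I,\qquad W_n=U_{n,1}.$$
Fix $\nu\in(0,1)$, $\lambda>0$, and $\gamma>0$ with $\gamma\|A\|^2<1$. Let $R_nx$ be the solution $u$ of $u=\nu x+(1-\nu)W_nu$, and put
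$$Y=J_\lambda^{B_1}\big(I+\gamma A^*(J_\lambda^{B_2}-I)A\big),\qquad V_n=W_nYR_n.$$

**Lemma 2.2.** *Let $z\in\Omega$. Each $V_n$ is nonexpansive and fixes $z$. There is a nonexpansive $V$ with $\mathrm{Fix}(V)=\Omega$ and*
$$\|V_nx-Vx\|\le2\nu^{-1}l^n\|x-z\|,\quad\forall x\in H_1.$$

*Proof.* By [21], $W_n$ converges pointwise to a nonexpansive $W$ with $\mathrm{Fix}(W)=\bigcap_i\mathrm{Fix}(S_i)$. The $W_n$ are averaged with the same constant $\zeta_1$, so $W$ is averaged. For $m>n$,
$$\|W_mx-W_nx\|\le l^n\|U_{m,n+1}x-x\|\le2l^n\|x-z\|,$$
and the same bound follows for $\|Wx-W_nx\|$.

Define $R$ from $W$ as $R_n$ was defined from $W_n$. These are resolvents of $I-W$ and $I-W_n$, so they are averaged and have the same fixed points as $W$ and $W_n$. The mapping $Y$ is averaged with $\mathrm{Fix}(Y)=\Gamma$ [4, 19]. Hence $V=WYR$ has fixed point set $\Omega$. Finally,
$$\nu\|R_nx-Rx\|\le(1-\nu)\|W_nRx-WRx\|\le2(1-\nu)l^n\|x-z\|,$$
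and $\|V_nx-Vx\|\le\|R_nx-Rx\|+2l^n\|x-z\|$. $\square$

**Lemma 2.3.** (cf. [6]) *Let $0<s<1$, $0<c\le1$, $d>0$ and $K\ge0$. If nonnegative numbers satisfy $b_{n+1}\le(1-cn^{-s})b_n+Kn^{-s-d}$, then $b_n\le C(b_1+K)n^{-d}$, where $C$ depends only on $c,s,d$.*

*Proof.* Choose $n_0$ with $d/n\le cn^{-s}/2$ for $n\ge n_0$. Since $(n+1)^{-d}\ge n^{-d}(1-d/n)$, a bound $b_n\le Bn^{-d}$ with $B\ge2K/c$ passes from $n\ge n_0$ to $n+1$. For $n\le n_0$ we have $b_n\le b_1+n_0K$. $\square$

The next lemma describes the regularization path, which goes back to Browder [3].

**Lemma 2.4.** *Let $V:H\to H$ be nonexpansive with $\Omega=\mathrm{Fix}(V)\ne\emptyset$. Let $G$ be Lipschitzian and $\eta_0$-strongly monotone, and let $z$ solve (1.1). For $t>0$ let $z_t$ be the unique zero of $I-V+tG$, and put $z_0=z$. Then*
$$(t-t')\langle Gz_t,z_{t'}-z_t\rangle\ge t'\eta_0\|z_{t'}-z_t\|^2,\quad0\le t'<t.\tag{2.2}$$
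*Moreover, $\|z_t-z\|\le\|Gz\|/\eta_0$, and $z_t\to z$ as $t\to0$.*

*Proof.* Monotonicity of $I-V$ gives $\langle tGz_t-t'Gz_{t'},z_{t'}-z_t\rangle\ge0$, which implies (2.2). The case $t'=0$ yields
$$\eta_0\|z_t-z\|^2\le\langle Gz,z-z_t\rangle.$$
This proves the bound, so $(I-V)z_t\to0$. By demiclosedness, the weak cluster points of $z_t$ as $t\to0$ lie in $\Omega$. By (1.1), the right side above then has upper limit at most $0$. $\square$

**Lemma 2.5.** *Under (1.3) we have $0<\theta<\pi/2$, and $G=\mu F-\delta f$ is $(\mu\eta-\delta)$-strongly monotone. There is $s_0=s_0(\eta,\kappa,\mu,\delta)>0$ such that $I-s_0G$ is a $(\cos\theta)$-contraction.*

*Proof.* The first assertions follow from $0<\delta<\tau\le\mu\eta$. Put
$$\varphi=\arccos(\eta/\kappa),\qquad\psi=\arcsin\big(\delta/(\mu\kappa)\big),\tag{2.3}$$
so that $\varphi+\psi=\pi/2-\theta$. Let $v=\cos(\varphi+\psi)/\cos\psi$ and $s_0=v/(\mu\kappa)$. The Lipschitz constant of $I-s_0G$ is at most
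$$\sqrt{1-2v\cos\varphi+v^2}+v\sin\psi=\frac{\sin\varphi+\cos(\varphi+\psi)\sin\psi}{\cos\psi}=\sin(\varphi+\psi).\qquad\square$$

We now prove the two estimates on which the main results rest. We use the classical formula
$$\int_0^\infty(1-e^{i\xi h})\frac{dh}{h^{1+\sigma}}=c_\sigma|\xi|^\sigma e^{-i(\pi\sigma/2)\operatorname{sgn}\xi},\qquad0<\sigma<1,\quad c_\sigma>0.\tag{2.4}$$
It underlies the well-known coercivity of one-sided fractional derivatives; see, e.g., [8]. For a $P$-periodic function $u:\mathbb R\to H$ put
$$\mathcal E(u)=\frac12\int_0^P\!\!\int_0^\infty\|u(x+h)-u(x)\|^2\frac{dh\,dx}{h^{1+\sigma}}.$$

Let $\mathcal H$ be the periodic Hilbert transform, with Fourier multiplier $-i\operatorname{sgn}k$. If $u$ is a periodic step function, then away from its jumps
$$(\mathcal Hu)'(x)=\frac1\pi\int_{\mathbb R}\frac{u(x)-u(y)}{(x-y)^2}\,dy.\tag{2.5}$$
Indeed, the transform of the indicator of an arc $(a,b)$ is $\pi^{-1}\log|\sin(\pi(x-a)/P)/\sin(\pi(x-b)/P)|$. Differentiating and expanding the cotangent in partial fractions gives (2.5).

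**Lemma 2.6.** *Let $g:H\to H$ be a $\rho$-contraction, $0<\rho<1$. Let $0<\sigma<1$ and $\vartheta=\pi\sigma/2$. For a $P$-periodic step function $z:\mathbb R\to H$ put*
$$w=z-g\circ z,\qquad z^\sharp=(\cos\vartheta)z+(\sin\vartheta)\mathcal Hz,\qquad M=\sup_{x,y}\langle w(x),z(x)-z(y)\rangle.$$
*Then*
$$\iint_{0<x<y<P}\frac{\langle w(x),z(x)-z(y)\rangle}{(y-x)^{1+\sigma}}\,dx\,dy+\frac{MP^{1-\sigma}}{\sigma(1-\sigma)}\ \ge\ \Big(1-\frac\rho{\cos\vartheta}\Big)\mathcal E(z)+\frac{\mathcal E(g\circ z-\rho z^\sharp)}{2\rho\cos\vartheta}.\tag{2.6}$$

*Proof.* For a $P$-periodic step function $u$ define
$$\mathcal B(u)=\int_0^P\!\!\int_0^\infty\langle u(x),z(x)-z(x+h)\rangle\frac{dh\,dx}{h^{1+\sigma}}.$$
The integral converges absolutely, since $\int_0^P\|z(x)-z(x+h)\|\,dx=O(\min\{h,1\})$. Splitting it at $x+h=P$ shows that the left side of (2.6) is at least $\mathcal B(w)$.

Take Fourier coefficients in the complexification of $H$, with the real part of its inner product, and define
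$$[u,v]=c_\sigma P\sum_{k\ne0}|2\pi k/P|^\sigma\langle\hat u_k,\hat v_k\rangle,\qquad[u]^2=[u,u].$$
Parseval's identity and (2.4) give $\mathcal E(u)=\cos\vartheta\,[u]^2$ for every square integrable periodic $u$. They also give $\mathcal B(u)=[u,z^\sharp]$ for step functions. Here sum and integral can be interchanged because the coefficients of step functions are $O(1/|k|)$.

For $k\ne0$, the coefficients of $z^\sharp$ are $e^{-i\vartheta\operatorname{sgn}k}\hat z_k$. Thus $[z^\sharp]=[z]$ and $[z,z^\sharp]=\cos\vartheta\,[z]^2$. Since $\mathcal E(g\circ z)\le\rho^2\mathcal E(z)$, we have
$$[g\circ z-\rho z^\sharp]^2\le2\rho^2[z]^2-2\rho[g\circ z,z^\sharp].$$
Therefore
$$\mathcal B(w)=\cos\vartheta\,[z]^2-[g\circ z,z^\sharp]\ge(\cos\vartheta-\rho)[z]^2+\frac1{2\rho}[g\circ z-\rho z^\sharp]^2.\qquad\square$$

At the critical order, where $\cos\vartheta=\rho$, the first term on the right of (2.6) vanishes. The second remains useful, because $\mathcal Hz$ has a logarithmic singularity at each jump of $z$ while $g\circ z$ has none.

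**Proposition 2.1.** *Let $g:H\to H$ be a $\rho$-contraction, $0<\rho<1$, and let $q=\pi/\arccos\rho$. Suppose that $z_0,\dots,z_N\in H$ satisfy*
$$\langle z_i-g(z_i),z_j-z_i\rangle\ge0,\quad\forall i<j.\tag{2.7}$$
*Then $\mathrm{Var}_q(z)^2\le C_\rho M$, where $M=\max_{i,j}\langle z_i-g(z_i),z_i-z_j\rangle$ and $C_\rho$ depends only on $\rho$.*

*Proof.* We may assume that $S:=\mathrm{Var}_q(z)^q>0$. Pass to a subsequence that attains the variation and has no equal neighbours. This preserves (2.7) and does not increase $M$. With $m_i=\|z_i-z_{i-1}\|^q$, maximality gives
$$S=\sum_{i=1}^Nm_i,\qquad\|z_k-z_j\|^q\le m_{j+1}+\dots+m_k\quad(j<k).\tag{2.8}$$
Put $P=4S$, $t_0=0$, $t_{N+1}=P$, and
$$t_i=S+2(m_1+\dots+m_{i-1})+m_i,\quad1\le i\le N.$$
Let $z(\cdot)$ be the $P$-periodic function equal to $z_i$ on $[t_i,t_{i+1})$.

Fix $i$ with $1\le i\le N$. The function equals $z_{i-1}$ on $(t_i-m_i,t_i)$ and $z_i$ on $(t_i,t_i+m_i)$. Furthermore,
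$$\|z(y)-z_i\|\le|y-t_i|^{1/q}\quad\text{if }|y-t_i|>m_i.$$
For $y\in[0,P)$ this follows from (2.8). For other $y$ it holds because $|y-t_i|\ge S$.

Let $e_i$ be the unit vector in the direction of $z_i-z_{i-1}$. Let $x=t_i+h$ with $0<h<m_i/21$. If $|y-t_i|>m_i$, then $|x-y|\ge|y-t_i|/2$. Since $q>2$, (2.5) yields
$$\begin{aligned}\pi\langle(\mathcal Hz)'(x),e_i\rangle&\ge m_i^{1/q}\Big(\frac1h-\frac1{h+m_i}\Big)-8\int_{m_i}^\infty v^{1/q-2}\,dv\\&\ge m_i^{1/q}\Big(\frac1h-\frac{17}{m_i}\Big)\ge\pi m_i^{1/q-1}.\end{aligned}$$

Apply Lemma 2.6 with $\sigma=2/q$, so that $\cos\vartheta=\rho$, and let $u=g\circ z-\rho z^\sharp$. On $J_i=(t_i,t_i+m_i/21)$ both $z$ and $g\circ z$ are constant. Hence
$$\|u(x)-u(y)\|\ge\rho(\sin\vartheta)\,m_i^{1/q-1}|x-y|,\quad\forall x,y\in J_i.$$
The intervals $J_i$ are disjoint, so for some $c>0$ depending only on $\rho$,
$$\mathcal E(u)\ge c\sum_{i=1}^Nm_i^{2/q-2}m_i^{3-\sigma}=cS.$$
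By (2.7), the double integral in (2.6) is nonpositive. It follows that $S\le C_\rho MS^{1-\sigma}$, that is, $S^{2/q}\le C_\rho M$. $\square$

## 3. Main results

In the first two theorems, $G=\mu F-\delta f$ and $q$ is given by (1.5).

**Theorem 3.1.** *Let the data be as in (1.2) and (1.3), with $\Omega\ne\emptyset$, and let $z$ solve (1.1). Let $\{x_n\}$ be generated by (1.4) from any $x_1\in H_1$, where $\lambda>0$, $\gamma>0$, $\gamma\|A\|^2<1$ and $0<\zeta_i\le l<1$. Assume that*

*(C1) $\beta_n=\beta\in(0,1)$ and $\gamma_n=\nu\in(0,1)$ for all $n$;*

*(C2) $\alpha_n=an^{-s}$, where $0<a\le1-\beta$ and $0<s<1$.*

*Then $x_n\to z$, and*
$$\mathrm{Var}_q(x)\le CD,\qquad D:=\|x_1-z\|+\|Gz\|.\tag{3.1}$$
*The constant $C$ depends only on $\eta,\kappa,\mu,\delta,\beta,\nu,a,s,l$.*

*Proof.* Below, $C$ denotes constants with this dependence. Let $V$ be as in Lemma 2.2, put $t_n=\alpha_n/(1-\beta)\le1$, and define
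$$\Psi_nx=\beta x+(1-\beta)(I-t_n\mu F)Vx+\alpha_n\delta f(x).$$
By Lemma 2.1, $\Psi_n$ is $(1-c\alpha_n)$-Lipschitzian, where $c=\tau-\delta$. The same is true with $V_n$ in place of $V$.

**Step 1.** We bound the iterates. With $V_n$ in place of $V$, the mapping above sends $x_n$ to $x_{n+1}$ and $z$ to $z-\alpha_nGz$. By induction,
$$\|x_n-z\|\le\max\{\|x_1-z\|,\|Gz\|/c\}\le CD.$$
Lemma 2.2 now gives
$$x_{n+1}=\Psi_nx_n+r_n,\qquad\|r_n\|\le CDl^n.\tag{3.2}$$

**Step 2.** We show that $\|x_{n+1}-x_n\|\le CD/n$. We have
$$\Psi_{n+1}x_n-\Psi_nx_n=(\alpha_n-\alpha_{n+1})\big(\mu FVx_n-\delta f(x_n)\big).$$
The last factor has norm at most $\|Gz\|+(\mu\kappa+\delta)\|x_n-z\|\le CD$. By (3.2),
$$\|x_{n+2}-x_{n+1}\|\le(1-c\alpha_{n+1})\|x_{n+1}-x_n\|+CDn^{-s-1}.$$
Since $\alpha_{n+1}\ge\alpha_n/2$, Lemma 2.3 applies with $d=1$.

**Step 3.** We compare the iterates with the path of Lemma 2.4. Put $\xi_n=z_{t_n}$ and $e_n=x_n-\xi_n$. That lemma gives
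$$\xi_n\to z,\qquad\|\xi_n-z\|+\|G\xi_n\|\le CD,\qquad\|\xi_{n+1}-\xi_n\|\le CD/n.\tag{3.3}$$
From $V\xi_n-\xi_n=t_nG\xi_n$ we obtain
$$\|\Psi_n\xi_n-\xi_n\|=\alpha_n\mu\|F\xi_n-FV\xi_n\|\le CD\alpha_n^2.$$
Consequently,
$$\|e_{n+1}\|\le(1-c\alpha_n)\|e_n\|+CD(n^{-2s}+n^{-1}).$$
By Lemma 2.3, $\|e_n\|\le CDn^{-d}$ with $d=\min\{s,1-s\}$. In particular, $x_n\to z$.

**Step 4.** We show that $\mathrm{Var}_q(e)\le CD$. On the block $2^j\le n\le2^{j+1}$, Step 2 and (3.3) give $\mathrm{Var}_1(e)\le CD$, while Step 3 gives $\mathrm{osc}(e)\le CD2^{-jd}$. By (2.1) and $q>2$, the $q$-variation on this block is at most $CD2^{-jd/2}$. Summing over $j$ proves the claim.

**Step 5.** We show that $\mathrm{Var}_q(\xi)\le CD$. By Lemma 2.5, $g=I-s_0G$ is a $(\cos\theta)$-contraction. Since $t_n$ decreases, (2.2) shows that every initial segment of $\{\xi_n\}$ satisfies (2.7). By (3.3), the corresponding $M$ is at most $CD^2$. Proposition 2.1 proves the claim, and (3.1) follows from $x_n=\xi_n+e_n$. $\square$

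For the lower bound we use a single linear equation as the constraint. Fix $K_0>0$. Let $\mathcal D$ be the set of pairs $(A,b)$ such that $A:H_1\to\ell^2$ is compact and linear, $\|A\|\le K_0$, and $b\in A(H_1)$. Write $z(A,b)$ for the solution of (1.1) over $\{x:Ax=b\}$.

A *continuous convergent method* is a sequence of norm-continuous maps $X_n:\mathcal D\to H_1$ with $X_n(A,b)\to z(A,b)$ for every $(A,b)\in\mathcal D$. The algorithm of Theorem 3.1 is an example. To see this, take $S_i=I$, $B_1=0$, $B_2$ the normal cone operator of $\{b\}$, and $\gamma K_0^2<1$.

**Theorem 3.2.** *Let $\eta,\kappa,\mu,\delta$ satisfy (1.3). On an infinite-dimensional separable Hilbert space $H_1$ there are a linear $\eta$-strongly monotone, $\kappa$-Lipschitzian operator $F$ and a linear isometry $f$ with the following property. For every continuous convergent method and every positive sequence $\varepsilon=(\varepsilon_k)\in\ell^q$, there are $(A,b)\in\mathcal D$ and $n_0<n_1<\cdots$ such that $\|z(A,b)\|=2\|\varepsilon\|_q$ and*
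$$\|X_{n_k}(A,b)-X_{n_{k-1}}(A,b)\|\ge\varepsilon_k,\quad\forall k\ge1.\tag{3.4}$$
*In particular, on some instance the method has infinite $r$-variation for all $r<q$.*

*Proof.* **Step 1.** We choose the operators. Let $H_1=L^2((0,\infty);\mathbb C)$. Let $(\cdot,\cdot)$ be its complex inner product, linear in the first variable, and put $\langle\cdot,\cdot\rangle=\mathrm{Re}(\cdot,\cdot)$. With $\varphi,\psi$ from (2.3), set
$$F=\kappa e^{i\varphi}I,\qquad f=-ie^{i(\varphi+\psi)}I.$$
These operators have the required constants, and $G=\mu\kappa(\cos\psi)\,ie^{-i\theta}I$.

**Step 2.** We construct an extremal curve. Let $\sigma=2/q$ and
$$h(x)(\xi)=c\,(e^{ix\xi}-1)\xi^{-(1+\sigma)/2},\quad x\ge0.$$
This is a complex form of a screw curve of von Neumann and Schoenberg [20]; it also underlies analytic fractional Brownian motion [23]. By (2.4), we can choose $c>0$ so that $\|h(y)-h(x)\|=|y-x|^{1/q}$. For $0\le x\le y$, the same formula gives
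$$\big(h(x),h(y)-h(x)\big)=c^2c_\sigma e^{i\theta}\big[y^\sigma-x^\sigma-(y-x)^\sigma\big].$$
Multiplication by $ie^{-i\theta}$ makes this purely imaginary. Hence
$$\langle Gh(x),h(y)-h(x)\rangle=0,\quad0\le x\le y.\tag{3.5}$$
Put $v_k=h\big(\sum_{j=1}^k(2\varepsilon_j)^q\big)$ and $p=\lim_kv_k$. Then $v_0=0$, $\|v_k-v_{k-1}\|=2\varepsilon_k$ and $\|p\|=2\|\varepsilon\|_q$.

**Step 3.** We define the constraints. For positive numbers $a_j$ chosen in Step 4, let
$$Ax=\big(a_j\langle Gv_j,x\rangle\big)_{j\ge1},\qquad b=Ap.$$
Let $A_k$ retain the first $k$ coordinates, with $A_0=0$. The solution set of $A_kx=A_kp$ is
$$E_k=\{x:\langle Gv_j,x-p\rangle=0,\ 1\le j\le k\}.$$
By (3.5), $v_k\in E_k$. Also $\langle Gv_k,x-v_k\rangle=0$ on $E_k$. Thus $z(A_k,A_kp)=v_k$. If $Ax=b$, then $\langle Gp,x-p\rangle=\lim_j\langle Gv_j,x-p\rangle=0$. Thus $z(A,b)=p$.

**Step 4.** We choose the $a_j$ inductively. Put $\varepsilon_0=\varepsilon_1$. Given $a_1,\dots,a_k$, convergence of the method provides an index $n_k$, larger than the previous ones, with
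$$\|X_{n_k}(A_k,A_kp)-v_k\|<\tfrac12\min\{\varepsilon_k,\varepsilon_{k+1}\}.$$
By continuity there is $d_k>0$ such that this inequality persists for all $(A',A'p)\in\mathcal D$ with $\|A'-A_k\|\le d_k$. Choose $a_{k+1}>0$ with
$$a_{k+1}\|Gv_{k+1}\|\le2^{-k-1}\min\{K_0,d_0,\dots,d_k\}.$$
Then $A$ and all $A_k$ are compact with norm at most $K_0$, and $\|A-A_k\|\le d_k$ for all $k$. The triangle inequality gives (3.4). For the last assertion take $\varepsilon_k=(k\log^2(k+1))^{-1/q}$. $\square$

Let $N_\varepsilon(x)$ be the number of $\varepsilon$-fluctuations of $\{x_n\}$. It is the supremum of those $N$ for which there are $i_1<j_1\le i_2<\dots\le i_N<j_N$ with $\|x_{j_k}-x_{i_k}\|\ge\varepsilon$ for all $k$.

**Corollary 3.1.** *Fix the numerical parameters in Theorem 3.1. The supremum of $N_\varepsilon(x)$ over all spaces, operators and starting points with $D\le1$ has exact order $\varepsilon^{-q}$ as $\varepsilon\to0$.*

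*Proof.* The upper bound follows from $\varepsilon^qN_\varepsilon(x)\le\mathrm{Var}_q(x)^q$. For the lower bound, apply Theorem 3.2 to the algorithm with $x_1=0$. Take $\varepsilon_k=\varepsilon$ for $k\le N$ and $\sum_{k>N}\varepsilon_k^q\le\varepsilon^q$. Then $N_\varepsilon(x)\ge N$ and $D\le2(1+\mu\kappa)(N+1)^{1/q}\varepsilon$. $\square$

We turn to random constraints. Let $T$ be a measure preserving transformation of a probability space $(\Sigma,\mathbb P)$, and let $H$ be separable. For $\omega\in\Sigma$, let $S_\omega:H\to H$ be nonexpansive and let $g_\omega:H\to H$ be a $\rho$-contraction, $0<\rho<1$. Suppose that $S_\omega x$ and $g_\omega(x)$ are measurable in $\omega$ for each $x$. We assume that there is a measurable $p:\Sigma\to H$ with
$$S_\omega p(T\omega)=p(\omega)\ \text{ a.s.},\qquad\Delta(\omega):=\|p(\omega)-g_\omega(p(\omega))\|\in L^2.\tag{3.6}$$
This holds, for example, if the $S_\omega$ have a common fixed point and $g_\omega$ does not depend on $\omega$.

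For $t>0$ and $\zeta=1/(1+t)$, Banach's principle in $p+L^2(\Sigma;H)$ gives a unique solution of
$$z_t(\omega)=(1-\zeta)g_\omega(z_t(\omega))+\zeta S_\omega z_t(T\omega).\tag{3.7}$$
If the $S_\omega$ have a common fixed point and $g_\omega\equiv x$, then $z_t(\omega)=Wx$. Here $W$ is generated by $S_\omega,S_{T\omega},\dots$ with all weights equal to $\zeta$.

**Theorem 3.3.** *Under these assumptions, $z_t$ has a version that is almost surely continuous in $t>0$. For every $r>\pi/\arccos\rho$ and every $\Lambda>0$,*
$$\mathbb P\big(\mathrm{Var}_r(z_t:t>0)>\Lambda\big)\le C_{\rho,r}\,\Lambda^{-2}\,\mathbb E\Delta^2.\tag{3.8}$$
*In particular, $z_t$ converges strongly almost surely as $t\to0$. For $r<\pi/\arccos\rho$, the variation can be infinite even when $\Sigma$ is one point.*

*Proof.* We adapt the maximum argument of Garsia [10] to chains of parameters, weighted by the kernel of Lemma 2.6. Choose $\sigma$ and $r_1$ with $\pi/\arccos\rho<2/\sigma<r_1<r$. Put
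$$\chi=1-\frac\rho{\cos(\pi\sigma/2)}\in(0,1-\rho),\qquad k_j=\int_0^1\!\!\int_j^{j+1}\frac{dy\,dx}{(y-x)^{1+\sigma}}\quad(j\ge1).$$
The $k_j$ are finite, positive and strictly decreasing. Constants $C$ now depend only on $\rho$ and $r$.

**Step 1.** We construct the continuous version. Let $\Delta^*=\sup_nn^{-1}\sum_{j<n}\Delta\circ T^j$. By the maximal ergodic theorem, $\|\Delta^*\|_2\le2\|\Delta\|_2$.

Let $\mathcal K_{t,\omega}y$ be the solution $x$ of $x=(1-\zeta)g_\omega(x)+\zeta S_\omega y$. This map is Lipschitzian with constant $b_t=1/(1+t(1-\rho))$, and
$$\|\mathcal K_{t,\omega}p(T\omega)-p(\omega)\|\le(1-b_t)\Delta(\omega)/(1-\rho).$$
Hence the $n$th and $(n+1)$st terms of the sequence
$$\mathcal K_{t,\omega}\mathcal K_{t,T\omega}\cdots\mathcal K_{t,T^{n-1}\omega}\,p(T^n\omega),\quad n\ge0,$$
differ by at most $(1-b_t)b_t^n\Delta(T^n\omega)/(1-\rho)$. Almost surely the sequence converges locally uniformly in $t>0$, and its limit solves (3.7). Abel means are dominated by the supremum of Cesàro means, so $\|z_t-p\|\le\Delta^*/(1-\rho)$.

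In this proof write $z_0=p$ and $w_t=z_t-g_\omega(z_t)$. Then
$$\langle w_t,z_t-z_{t'}\rangle\le C(\Delta^*)^2,\quad\forall t,t'\ge0.\tag{3.9}$$

**Step 2.** We compare two parameters. For $t\ne t'$ put
$$Q(t,t')=\frac{\|z_t-z_{t'}\|^2}{|t-t'|}.$$
By (3.6) and (3.7), $S_\omega z_t(T\omega)=z_t+tw_t$ for all $t\ge0$. For $t>t'\ge0$, nonexpansiveness gives
$$\|z_t(T\omega)-z_{t'}(T\omega)\|^2\ge\|z_t-z_{t'}\|^2+2\langle tw_t-t'w_{t'},z_t-z_{t'}\rangle.$$
Since $I-g_\omega$ is $(1-\rho)$-strongly monotone, it follows that
$$Q(t,t')\circ T-Q(t,t')\ge2\langle w_t,z_t-z_{t'}\rangle+2\chi t'Q(t,t').\tag{3.10}$$

**Step 3.** We select a chain and estimate its length. Fix a finite set $\Theta\subset(0,\infty)$, a number $\varepsilon>0$ and an integer $N\ge1$. A chain is a list $t_1>\dots>t_K>t_{K+1}=0$ with $0\le K\le N$ and $t_1,\dots,t_K\in\Theta$. Its value at $\omega$ is
$$\sum_{1\le i<j\le K+1}k_{j-i}Q(t_i,t_j)-\varepsilon^2\sum_{i=1}^K\frac1{t_i}.\tag{3.11}$$
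Let $\Phi(\omega)$ be the largest value; it is integrable. Select the first maximizing chain in a fixed enumeration.

Deleting $t_i$, where $i\le K$, does not decrease the coefficient of any remaining pair. Maximality therefore gives $\varepsilon^2/t_i\le\sum_{j\ne i}k_{|j-i|}Q(t_i,t_j)$. Multiplying by $t_i$ and summing,
$$\varepsilon^2K\le\sum_{i<j}k_{j-i}(t_i+t_j)Q(t_i,t_j).\tag{3.12}$$

Apply Lemma 2.6 to the function of period $K+1$ that takes the values $z_{t_1},\dots,z_{t_{K+1}}$ on consecutive unit intervals. Using (3.9) and dropping the last term of (2.6), we get
$$2\sum_{i<j}k_{j-i}\langle w_{t_i},z_{t_i}-z_{t_j}\rangle\ge\chi\sum_{i<j}k_{j-i}(t_i-t_j)Q(t_i,t_j)-C(\Delta^*)^2N^{1-\sigma}.$$
The chain selected at $\omega$ is also admissible at $T\omega$. So this inequality, (3.10) and (3.12) imply
$$\Phi\circ T-\Phi\ge\chi\varepsilon^2K-C(\Delta^*)^2N^{1-\sigma}.$$
The left side has mean zero. By Markov's inequality,
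$$\mathbb P(K=N)\le C\varepsilon^{-2}N^{-\sigma}\,\mathbb E\Delta^2.\tag{3.13}$$

**Step 4.** Let $L$ be the piecewise affine interpolant of $z$ at the selected chain, extended as a constant for $t\ge t_1$. We show that if $K<N$, then
$$\|z_t-L(t)\|\le C\varepsilon,\quad\forall t\in\Theta.\tag{3.14}$$
Suppose that $t\in\Theta$ is not in the chain. Inserting it is allowed, so this increases the first sum in (3.11) by at most $\varepsilon^2/t$. If $t>t_1$, the increase is at least $k_1Q(t,t_1)\ge k_1\|z_t-L(t)\|^2/t$, and (3.14) follows.

If $t_m>t>t_{m+1}$, the increase equals
$$\sum_{i\le m}k_{m+1-i}Q(t_i,t)+\sum_{j>m}k_{j-m}Q(t,t_j)-\sum_{i\le m<j}(k_{j-i}-k_{j-i+1})Q(t_i,t_j).$$
The coefficients in the last sum telescope. Their total is at most $k_{m+1-i}$ for fixed $i$, and at most $k_{j-m}$ for fixed $j$. The increase is therefore at least
$$\sum_{i\le m<j}(k_{j-i}-k_{j-i+1})\big[Q(t_i,t)+Q(t,t_j)-Q(t_i,t_j)\big].$$
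If $L_{ij}$ is the affine interpolant of $z$ at $t_i$ and $t_j$, the bracket equals
$$\Big(\frac1{t_i-t}+\frac1{t-t_j}\Big)\|z_t-L_{ij}(t)\|^2\ge0.$$
Keeping only $(i,j)=(m,m+1)$ gives $(k_1-k_2)\|z_t-L(t)\|^2\le\varepsilon^2$. This proves (3.14).

**Step 5.** We sum over scales, as in the usual passage from jumps to variation [2, 17]. For $n\ge0$, use Steps 3 and 4 with $\varepsilon_n=2^{-n}\Lambda$ and $N_n=\lceil2^{nr_1}\rceil$, obtaining $K_n$ and $L_n$. Since $\sigma r_1>2$, (3.13) gives
$$\mathbb P(K_n=N_n\text{ for some }n)\le C\Lambda^{-2}\,\mathbb E\Delta^2.$$
Outside this event, $L_0$ is constant and $L_n\to z$ on $\Theta$. The function $L_{n+1}-L_n$ has at most $2N_{n+1}$ affine pieces and is eventually constant. Its breakpoints lie in $\Theta\cup\{0\}$, so by (3.14) it is bounded by $C\varepsilon_n$. By (2.1),
$$\mathrm{Var}_r(z_t:t\in\Theta)\le\sum_{n\ge0}\mathrm{Var}_r(L_{n+1}-L_n)\le C\sum_{n\ge0}\varepsilon_nN_{n+1}^{1/r}\le C\Lambda.$$
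Let $\Theta$ increase to the positive rationals, use continuity, and rescale $\Lambda$. This proves (3.8). A path of finite $r$-variation has a limit as $t\to0$.

For the last assertion, use Theorem 3.2 with $\eta=\kappa=\mu=K_0=1$ and $\delta=\rho$. Put $g=\rho f$ and $Sx=x-A^*(Ax-b)$. Then $z_{1/n}=(A^*A+G/n)^{-1}A^*b$. By Lemma 2.4 this is a continuous convergent method. On some instance it therefore has infinite $r$-variation for all $r<\pi/\arccos\rho$. $\square$

**Remark 3.1.** We compare these results with earlier ones and record their limits.

(i) For the parameters in (C1)–(C2), Theorem 3.1 adds to the convergence theorem of [5] an estimate that needs no error bound or compactness. By Theorem 3.2, adding inertial, implicit or correction steps cannot lower its exponent, as long as the method stays continuous and convergent.

(ii) Estimate (3.1) gives a simple rate of metastability; compare [13, 15]. For $k:\mathbb N\to\mathbb N$, put $n_0=1$ and $n_{j+1}=n_j+k(n_j)$. Then the oscillation of $\{x_n\}$ on $[n_j,n_{j+1}]$ is less than $\varepsilon$ for some $j\le(CD/\varepsilon)^q$.

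(iii) Proposition 2.1 gives a nonlinear counterpart of the quasi-orthogonality in [9], for strongly monotone operators. Let $\eta<\kappa$ and $Fu=0$, and let $u_k$ be the Galerkin solutions in increasing closed subspaces. In reverse order they satisfy (2.7) for $g=I-\eta\kappa^{-2}F$, a contraction with constant $\sqrt{1-\eta^2/\kappa^2}$. Céa's lemma gives $M\le C\|u-u_0\|^2$. Hence
$$\sum_{k\ge0}\|u_{k+1}-u_k\|^{q_0}\le C\|u-u_0\|^{q_0},\qquad q_0=\pi/\arcsin(\eta/\kappa).$$

(iv) Theorem 3.3 needs neither independence nor mixing. Lemma 2.4, applied in $p+L^2(\Sigma;H)$, identifies the limit. It solves the variational inequality for $I-g_\omega$ over those $X$ in this space that satisfy $S_\omega X(T\omega)=X(\omega)$ almost surely.

(v) Some regularity of the steps is necessary for (3.1). Take $S_i=I$ and $Gz\ne0$, and let $\alpha_n$ alternate between two values on long blocks before it starts to decay. The iterates then travel between two distinct points as often as we wish. The case $s=1$ of Theorem 3.1 and the endpoint $r=\pi/\arccos\rho$ of Theorem 3.3 are not settled here.

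## References

[1] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] J. Bourgain, *Pointwise ergodic theorems for arithmetic sets*, Publ. Math. IHÉS, **69**(1989), 5-41.

[3] F.E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., **24**(1967), 82-90.

[4] C. Byrne, Y. Censor, A. Gibali, S. Reich, *The split common null point problem*, J. Nonlinear Convex Anal., **13**(2012), 759-775.

[5] L.C. Ceng, I. Coroian, X. Qin, J.C. Yao, *A general viscosity implicit iterative algorithm for split variational inclusions with hierarchical variational inequality constraints*, Fixed Point Theory, **20**(2019), 469-482.

[6] K.L. Chung, *On a stochastic approximation method*, Ann. Math. Statist., **25**(1954), 463-483.

[7] N. Dumitru, L. Leuştean, *Rates of metastability for a generalization of the Halpern iteration*, arXiv:2611.27798.

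[8] V.J. Ervin, J.P. Roop, *Variational formulation for the stationary fractional advection dispersion equation*, Numer. Methods Partial Differential Equations, **22**(2006), 558-576.

[9] M. Feischl, *Inf-sup stability implies quasi-orthogonality*, Math. Comp., **91**(2022), 2059-2094.

[10] A.M. Garsia, *A simple proof of E. Hopf's maximal ergodic theorem*, J. Math. Mech., **14**(1965), 381-382.

[11] R.L. Jones, R. Kaufman, J.M. Rosenblatt, M. Wierdl, *Oscillation in ergodic theory*, Ergodic Theory Dynam. Systems, **18**(1998), 889-935.

[12] U. Kohlenbach, *On quantitative versions of theorems due to F.E. Browder and R. Wittmann*, Adv. Math., **226**(2011), 2764-2795.

[13] U. Kohlenbach, P. Pinto, *Quantitative translations for viscosity approximation methods in hyperbolic spaces*, J. Math. Anal. Appl., **507**(2022), 125823.

[14] U. Kohlenbach, P. Safarik, *Fluctuations, effective learnability and metastability in analysis*, Ann. Pure Appl. Logic, **165**(2014), 266-304.

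[15] D. Körnlein, *Quantitative strong convergence for the hybrid steepest descent method*, arXiv:1610.00517.

[16] D. Lépingle, *La variation d'ordre p des semi-martingales*, Z. Wahrsch. Verw. Gebiete, **36**(1976), 295-316.

[17] M. Mirek, E.M. Stein, P. Zorin-Kranich, *Jump inequalities via real interpolation*, Math. Ann., **376**(2020), 797-819.

[18] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46-55.

[19] A. Moudafi, *Split monotone variational inclusions*, J. Optim. Theory Appl., **150**(2011), 275-283.

[20] J. von Neumann, I.J. Schoenberg, *Fourier integrals and metric geometry*, Trans. Amer. Math. Soc., **50**(1941), 226-251.

[21] K. Shimoji, W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications*, Taiwanese J. Math., **5**(2001), 387-404.

[22] E. Sulaver, *Strong viscosity convergence and weight-dependent rates for countable W-mapping systems*, arXiv:2612.42517.

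[23] J. Unterberger, *Stochastic calculus for fractional Brownian motion with Hurst exponent H > 1/4: a rough path method by analytic extension*, Ann. Probab., **37**(2009), 565-614.

[24] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, 2001, 473-504.
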